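# Beyond Proxies: Which Knowledge Keeps the Backward Mapping of a Differential Network in Closed Form?

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form estimators of a differential network start from the backward mapping $\hat\Sigma_d^{-1}-\hat\Sigma_c^{-1}$, or a proxy for it, and impose scientific knowledge afterwards. We ask which knowledge can be built into the backward mapping itself without losing the closed form. We answer this for every pattern of entries allowed to change, in every dimension and for all sample proportions. The mapping is rational for threshold graphs. For two further families it needs one cubic equation, which real radicals cannot solve. For every other pattern it cannot be written in radicals at all. In particular, knowing only that two edges are unchanged already rules out such a formula. We also prove that under arbitrary linear knowledge about the change, the likelihood equations have an odd number of solutions. Hence square roots and thresholding give the exact mapping only when it is already rational.

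## 1 INTRODUCTION

Scientists who compare a network across two conditions often know where changes can occur. A stimulus may act inside certain pathways, a mutation may rewire a hub, and house-keeping interactions may stay fixed. In a Gaussian graphical model (GGM), such knowledge restricts the difference $\Delta=\Omega_d-\Omega_c$ of two precision matrices. The matrices themselves may be dense.

KDiffNet (Sekhon, Wang and Qi, 2022) uses this knowledge in two steps. It first computes a proxy of the *backward mapping*, the map from sample moments to the maximum likelihood estimate (MLE) of the canonical parameter. It then shrinks the result with edge weights and node groups. The method is fast because the backward mapping without knowledge has a closed form.

However, knowledge that certain entries do not change defines a smaller exponential family, which has a backward mapping of its own. When does that mapping have a closed form? For a single GGM, rational formulas correspond to chordal graphs. To our knowledge, the question has not been asked for differential networks. Our contributions are the following, with proofs in the appendix.

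- **A complete classification:** We determine all edge knowledge whose backward mapping can be written in radicals (Theorem 2.1). The test is to delete full and empty rows of the pattern and inspect what remains.
- **Explicit solutions:** Every solvable case reduces to regressions and at most one cubic equation (Section 2.3).
- **A parity law:** For any linear knowledge about $\Delta$, the ML degree is odd (Theorem 2.2).

## 2 METHOD: THE BACKWARD MAPPING UNDER KNOWLEDGE

### 2.1 Basics

We observe $n_c$ and $n_d$ independent Gaussian vectors in $\mathbb R^p$, with sample covariances $\hat\Sigma_c$ and $\hat\Sigma_d$. Throughout, $k\in\{c,d\}$ and
$$\alpha=\alpha_c=\frac{n_c}{n_c+n_d},\qquad \beta=\alpha_d=1-\alpha,\qquad T_k=\alpha_k\hat\Sigma_k,\qquad T=T_c+T_d .$$
The data are $\mathbf T=(T_c,T_d)$, with both matrices positive definite.

*Linear knowledge* is a real linear space $\mathcal D$ of symmetric matrices known to contain $\Delta$. Its backward mapping is $\mathcal B_{\mathcal D}(\mathbf T)=\hat\Delta=\hat\Omega_d-\hat\Omega_c$, where $(\hat\Omega_c,\hat\Omega_d)$ is the unique positive definite solution of
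$$\max\ \sum_k\big[\alpha_k\log\det\Omega_k-\operatorname{tr}(T_k\Omega_k)\big]\quad\text{subject to: }\ \Omega_d-\Omega_c\in\mathcal D. \tag{1}$$
With $U_k=\alpha_k\Omega_k^{-1}$, the likelihood equations are
$$U_c=T_c+\Gamma,\quad U_d=T_d-\Gamma,\quad \Gamma\in\mathcal D^\perp,\quad \beta U_d^{-1}-\alpha U_c^{-1}\in\mathcal D. \tag{2}$$
Equivalently, $\Gamma\in\mathcal D^\perp$ maximizes
$$\Phi=\alpha\log\det U_c+\beta\log\det U_d \tag{3}$$
subject to $U_c,U_d\succ0$. The *ML degree* is the number of complex solutions of (2) for generic data.

A *formula* is a finite program built from real constants, arithmetic, comparisons and roots. It may depend on $\mathcal D$, $n_c$ and $n_d$. We distinguish formulas in square roots, in real radicals, and in (complex) radicals. Matrix inversion, soft-thresholding and group soft-thresholding are all formulas in square roots. When we say that no formula exists, we mean that each formula is wrong for Lebesgue-almost all data.

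### 2.2 Knowledge Graphs and Their Cores

A *knowledge graph* $G$ lists the entries of $\Delta$ that may be nonzero. A loop $ii$ allows the diagonal entry $\Delta_{ii}$ to change. This is the hard version of KDiffNet's weight matrix, with infinite weight off $G$. We write $\mathcal B_G$ for the backward mapping. In (3), each $U_k$ is then fixed on $G$, and off $G$ only the sum $U_c+U_d=T$ is fixed.

A vertex is a **hub** if it is adjacent to every vertex, itself included. It is **silent** if it has no edge and no loop. The **core** of $G$ is what remains after repeatedly deleting hubs and silent vertices of the current graph. Both properties survive the deletion of other vertices, so the order does not matter. Graphs with empty core are the looped version of the threshold graphs of Chvátal and Hammer (1977).

Marginalizing out a silent variable leaves the rest of $\Delta$ unchanged. So if $G$ touches only $q$ variables, only $q\times q$ sample covariances need to be invertible, however large $p$ is.

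### 2.3 Solving for the Backward Mapping

Four rules are verified in Appendix B. In the first two, the vertex $v$ is placed last.

**(1) Deleting a hub.** Let $\tau_k=(T_k)_{vv}$ and $b_k=(T_k)_{-v,v}/\tau_k$. Solve for $G-v$ with data $(T_k)_{-v,-v}-\tau_kb_kb_k^\top$, obtaining $\Omega_k'$. Then
$$\hat\Omega_k=\begin{pmatrix}\Omega_k'&-\Omega_k'b_k\\-b_k^\top\Omega_k'&\alpha_k/\tau_k+b_k^\top\Omega_k'b_k\end{pmatrix}.$$

**(2) Deleting a silent vertex.** Let $b=(T_{-v,-v})^{-1}T_{-v,v}$ and $s=T_{vv}-T_{v,-v}b$. Solve for $G-v$ with data $(T_k)_{-v,-v}$. Then
$$\hat\Omega_k=\begin{pmatrix}\Omega_k'&0\\0&0\end{pmatrix}+\frac1s\begin{pmatrix}-b\\1\end{pmatrix}\begin{pmatrix}-b\\1\end{pmatrix}^{\!\top}.$$

**(3) Two loops, $G=\{11,22\}$.** The only unknown is $x=(U_c)_{12}$. Put $q_c=(T_c)_{11}(T_c)_{22}-x^2$ and $q_d=(T_d)_{11}(T_d)_{22}-(T_{12}-x)^2$. Then
$$\alpha q_c'q_d+\beta q_cq_d'=0. \tag{4}$$

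**(4) A loopless star with center $1$ and leaf set $\Lambda\neq\emptyset$.** Put $t_k=(T_k)_{\Lambda1}$, $\gamma_{kl}=t_k^\top (T_{\Lambda\Lambda})^{-1}t_l$ and $q(x)=(x-\gamma_{cc})(T_{11}-x-\gamma_{dd})-\gamma_{cd}^2$. Then $x=(U_c)_{11}$ satisfies
$$x(T_{11}-x)\,q'(x)-(\beta T_{11}-x)\,q(x)=0. \tag{5}$$
The Schur complement of the $(1,1)$ entry in $U_k$ is $\alpha_kM(x)$, where
$$M(x)=T_{\Lambda\Lambda}-\frac{t_ct_c^\top}{x}-\frac{t_dt_d^\top}{T_{11}-x}.$$

For generic data, (4) and (5) are cubics with three real roots, and $x$ is the middle one.

### 2.4 Analysis of Closed Forms

Our main result says that these four rules exhaust the closed forms. Write $\mathrm{Gal}(G)$ for the Galois group of the algebraic function $\mathcal B_G$ over $\mathbb C(\mathbf T)$. A *section* of a group is a quotient of a subgroup.

**Theorem 2.1.** *For every knowledge graph $G$ and all $n_c,n_d$, exactly one of the following holds.*

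1. *The core is empty. Then $\mathcal B_G$ is rational.*
2. *The core is two loops or a loopless star. Then $\mathrm{Gal}(G)=S_3$, and $\mathcal B_G$ has a formula in radicals but none in real radicals.*
3. *The core is anything else. Then $A_5$ is a section of $\mathrm{Gal}(G)$, and $\mathcal B_G$ has no formula in radicals.*

Some knowledge is not a graph. For example, all edges of a pathway may be known to change by a common amount. The next result covers all such cases.

**Theorem 2.2.** *For every linear space $\mathcal D$ and all $n_c,n_d$, the ML degree is odd. Consequently, $\mathcal B_{\mathcal D}$ has a formula in square roots only if it is rational.*

This parity fails for general linear models of a precision matrix, where ML degrees 2 and 4 already occur with three variables (Sturmfels and Uhler, 2010).

### 2.5 Connecting to Relevant Studies

**Differential networks.** Backward mappings (Wainwright and Jordan, 2008) underlie the elementary estimators of Yang, Lozano and Ravikumar (2014), DIFFEE (Wang, Sekhon and Qi, 2018) and KDiffNet. These papers, like Zhao, Cai and Li (2014) and Zhao, Ma and Kolar (2024), study error rates and do not examine the exact solution of (1).

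**Explicit likelihood formulas.** A single GGM has ML degree one exactly when its graph is chordal (Sturmfels and Uhler, 2010). Améndola et al. (2024) and Cox, Misra and Semnani (2024) study ML degree one through homaloidal polynomials. Metya (2026) computes ML degrees of graphs that are one edge from chordal.

For a graph $G$, model (1) is a colored model in the sense of Højsgaard and Lauritzen (2008), and it is close to the hierarchical interaction models of Edwards (1990). Chojecki et al. (2026) give sufficient conditions for colored models to have explicit normalizing constants. None of these works classifies solvability by radicals for two conditions.

**Borrowed ingredients.** The two deletion rules are classical regression factorizations. Equation (4) and the graph $H_1$ in Appendix C have the algebraic form of the Behrens–Fisher problem (Buot, Hoşten and Richards, 2007). The graph $H_6$ reduces to the known quintic of the Gaussian four-cycle. Galois obstructions for individual Gaussian models appear, for instance, in Sturmfels, Uhler and Zwiernik (2020).

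## 3 APPLICATIONS TO SCIENTIFIC KNOWLEDGE

Each statement below follows from Theorem 2.1 by computing a core.

**House-keeping edges and spatial distance.** Suppose $m$ off-diagonal pairs are known to be unchanged and everything else is free. They might be known interactions, or pairs of distant brain regions. The core consists of their endpoints. The mapping is rational for $m=0$, cubic for $m=1$, and unsolvable for every $m\ge2$, wherever the pairs lie.

**Node groups.** Suppose changes occur only within given groups, which may overlap. Among the variables that belong to some group, count the pairs that share no group. Zero pairs give a rational mapping, one pair gives a cubic, and two or more give an unsolvable mapping. Two disjoint pathways with three genes between them are already unsolvable.

**Perturbed hubs.** Any number of hubs gives a rational mapping, even together with one pathway. If instead the whole diagonal is known to be unchanged, a nonempty pattern is solvable exactly when all its edges share a vertex.

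## 4 CONCLUSIONS

For edge knowledge, the exact backward mapping has a formula in real radicals precisely for threshold graphs, and complex radicals add only two cubic families. For all other patterns, an estimator given by radicals must depart from maximum likelihood. This does not exclude closed-form estimators that are consistent or asymptotically efficient. We leave open the classification by radicals for linear knowledge that is not a graph.

## References

- Améndola, Gustafsson, Kohn, Marigliano and Seigal (2024). Differential equations for Gaussian statistical models with rational maximum likelihood estimator. arXiv:2304.12054.
- Buot, Hoşten and Richards (2007). Counting and locating the solutions of polynomial systems of maximum likelihood equations, II: the Behrens–Fisher problem. *Statistica Sinica* 17.
- Chojecki, Graczyk, Ishi and Kołodziejek (2026). A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.
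- Chvátal and Hammer (1977). Aggregation of inequalities in integer programming. *Ann. Discrete Math.* 1.
- Cox, D. (2012). *Galois Theory*, 2nd ed. Wiley.
- Cox, S., Misra and Semnani (2024). Homaloidal polynomials and Gaussian models of maximum likelihood degree one. arXiv:2402.06090.
- Dimca and Papadima (2003). Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements. *Ann. Math.* 158.
- Dixon and Mortimer (1996). *Permutation Groups*. Springer.
- Edwards (1990). Hierarchical interaction models. *JRSS B* 52.
- Højsgaard and Lauritzen (2008). Graphical Gaussian models with edge and vertex symmetries. *JRSS B* 70.
- Metya (2026). Maximum likelihood degrees via one-edge chordal completion. arXiv:2610.19669.
- Sekhon, Wang and Qi (2022). Beyond data samples: aligning differential networks estimation with scientific knowledge. *AISTATS*. arXiv:2004.11494.
- Serre (1979). *Local Fields*. Springer.
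- Sturmfels and Uhler (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. arXiv:0906.3529.
- Sturmfels, Uhler and Zwiernik (2020). Brownian motion tree models are toric. arXiv:1902.09905.
- Wainwright and Jordan (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1.
- Wang, Sekhon and Qi (2018). Fast and scalable learning of sparse changes in high-dimensional Gaussian graphical model structure. arXiv:1710.11223.
- Yang, Lozano and Ravikumar (2014). Elementary estimators for graphical models. *NIPS*.
- Zhao, Cai and Li (2014). Direct estimation of differential networks. *Biometrika* 101.
- Zhao, Ma and Kolar (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

# Supplementary Materials: Proofs

## A GALOIS GROUPS OF BACKWARD MAPPINGS

An *algebraic map* $\psi(u)$ is a real-analytic map on a connected open set whose entries are algebraic over $\mathbb C(u)$. Let $\mathrm{Gal}(\psi)$ be the Galois group of the normal closure of $\mathbb C(u,\psi)/\mathbb C(u)$. The MLE is an algebraic map, by the implicit function theorem.

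### A.1 From Fields to Formulas

**Lemma A.1.** *We have $\mathbb C(\mathbf T,\hat\Delta)=\mathbb C(\mathbf T,\hat\Omega_c,\hat\Omega_d)$. The degree of this field over $\mathbb C(\mathbf T)$ is the ML degree.*

*Proof.* The variety of all data and solutions of (2) is parametrized by $(\Omega_c,\Delta,\Gamma)$, so it is irreducible. Hence the conjugates of the MLE are exactly the solutions of (2), which gives the degree. It remains to show that, for positive definite data, a complex solution $(\Omega_c,\Omega_d)$ with difference $\hat\Delta$ is the MLE.

After a congruence, assume $T=I$. Since $\operatorname{tr}(\Gamma\hat\Delta)=0$, (2) gives $\sum_k\operatorname{tr}(T_k\Omega_k)=p$. Thus
$$\operatorname{tr}\Omega_c=p-\operatorname{tr}(T_d\hat\Delta)=\operatorname{tr}\hat\Omega_c .$$
Also $\alpha\Omega_c^{-1}+\beta\Omega_d^{-1}=I$, so $\Omega_c$ commutes with $\hat\Delta$. On the $\lambda$-eigenspace of $\hat\Delta$ it satisfies
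$$\omega^2+(\lambda-1)\omega-\alpha\lambda=0 .$$
The discriminant is $(\lambda+\alpha-\beta)^2+4\alpha\beta>0$, so $\Omega_c$ is diagonalizable there, with eigenvalues among two real roots. The quadratic is nonpositive at $\max(0,-\lambda)$, so the positive definite solution uses only the larger root. Equality of the traces forces $\Omega_c$ to do the same. ∎

Given a formula, let $K\subset\mathbb R$ be the field generated by its constants and by a basis of $\mathcal D$. Almost every data point has coordinates algebraically independent over $K$. At such a point, the degree of $K(\mathbf T,\hat\Delta)/K(\mathbf T)$ is the ML degree, and the Galois group of its normal closure contains $\mathrm{Gal}(\mathcal B_{\mathcal D})$.

So if a formula in radicals is correct at that point, the group is solvable. If a formula in square roots is correct there, the ML degree is a power of two.

### A.2 Passing to Smaller Problems

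**Lemma A.2.** *For algebraic maps $\psi$ and $\chi$, the group $\mathrm{Gal}(\chi)$ is a section of $\mathrm{Gal}(\psi)$ in either of these cases:*

*(a) $\chi(u)=\lim_{t\downarrow0}\psi(u,t)$;*

*(b) $\chi(u)$ is a rational function of $u$ and $\psi(\sigma(u))$, where $\sigma$ is a rational map into the domain of $\psi$.*

*Proof.* (a) For $u$ in a smaller open set, $\psi$ has a Puiseux expansion in $t$ with constant term $\chi$. Extend the resulting $t$-adic valuation to the normal closure. The residue field contains $\chi$. It is Galois over $\mathbb C(u)$, and its group is a quotient of the decomposition group (Serre, 1979, Ch. I, §7).

(b) If $\sigma$ is dominant, we enlarge the base field and pass to a subextension, which gives a section. In general, apply this to $\sigma(u)+tw$, with new variables $t$ and $w$, and let $t\downarrow0$ using (a). The unused variables $w$ do not affect the group. ∎

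Identify symmetric matrices with quadratic forms in $y_1,\dots,y_p$. The *shift* $j\to i$ applies $y_j\mapsto y_i+ty_j$ to $\mathcal D$ and takes the limiting subspace as $t\downarrow0$.

**Lemma A.3.** *If $H$ is an induced subgraph or a shift of $G$, then $\mathrm{Gal}(H)$ is a section of $\mathrm{Gal}(G)$.*

*Proof.* Take data in which variable $v$ is uncorrelated with the others. By uniqueness, the MLE is invariant under changing the sign of $v$. It is therefore block diagonal, and one block is the MLE for $G-v$. Apply Lemma A.2(b).

For invertible $Q$ we have $\mathcal B_{Q\mathcal DQ^\top}(\mathbf T)=Q\,\mathcal B_{\mathcal D}(Q^\top\mathbf TQ)\,Q^\top$. The objective in (1) is strictly concave with compact superlevel sets, so its maximizer is continuous in the subspace. The claim for shifts follows from Lemma A.2(b) and then (a). ∎

**Lemma A.4.** *Suppose $x(\rho)$ satisfies $\rho=R(x)$, where $R$ is a rational function of prime degree $\ell$. If some fiber of $R$ on $\mathbb P^1$ has multiplicities $(2,1,\dots,1)$, then $\mathrm{Gal}(x)=S_\ell$. If some fiber has multiplicities $(3,1,\dots,1)$, then $\mathrm{Gal}(x)\supseteq A_\ell$.*

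*Proof.* The group is the monodromy group of $R$. It is transitive of prime degree, hence primitive. A loop around the given value acts as a transposition or a 3-cycle. A primitive group containing a transposition is symmetric, and one containing a 3-cycle contains the alternating group (Jordan; see Dixon and Mortimer, 1996, Theorem 3.3A). ∎

### A.3 Two Computational Rules

**Pooling.** If only the sum $M=M_c+M_d$ is fixed, then $\alpha\log\det M_c+\beta\log\det M_d$ is largest at $M_k=\alpha_kM$. The maximum is $\log\det M$ plus a constant. This applies to the Schur complements on any vertex set that spans no edge or loop of $G$. We call the entries of Schur complements *residual* variances and covariances, and we drop additive constants from $\Phi$.

**One unknown.** Suppose $\Phi$ reduces to $g(x)+\log(\rho-h(x))$, where $g'$ and $h'$ have no common zero. Then the maximizer satisfies
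$$\rho=R(x):=h(x)+h'(x)/g'(x). \tag{6}$$

## B PROOF OF THEOREM 2.1, CASES 1 AND 2

**Hubs.** Row $v$ of $U_k$ is fixed. So $\det U_k$ is a constant times the determinant of its Schur complement on the other variables. These complements solve (3) for $G-v$ with the stated data. Block inversion gives the first rule.

**Silent vertices.** Let $U_k'$ be the leading block of $U_k$, and $u_k$ the off-diagonal part of its last column. Pooling gives
$$\Phi=\sum_k\alpha_k\log\det U_k'+\log\Big(T_{vv}-\sum_ku_k^\top U_k'^{-1}u_k\Big).$$
Only $u_c+u_d$ is fixed. The last term is largest at $u_k=U_k'b$, where it equals $\log s$ for every feasible $U_k'$. This gives the second rule.

In both rules, the data for $G$ are birationally equivalent to the data for $G-v$ together with free coordinates. The two MLEs determine each other rationally. Hence $G$ and its core have the same Galois group and ML degree, and Case 1 follows.

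**Two loops.** Here $\Phi=\alpha\log q_c+\beta\log q_d$, which gives (4). Generically $q_cq_d$ has four distinct real roots, and (4) has one root in each gap between them. The feasible interval is the middle gap. Solving (4) for $\rho=(T_c)_{11}(T_c)_{22}$ gives
$$\rho=x^2+\frac{\alpha\,x\,q_d}{\beta\,(T_{12}-x)} .$$
For $T_{12}\neq0$, this function has a simple pole at $T_{12}$ and a double pole at infinity. By Lemmas A.2 and A.4, the group is $S_3$.

**Stars.** Pooling over $\Lambda$ gives $\Phi=\alpha\log x+\beta\log(T_{11}-x)+\log\det M(x)$. Since
$$\det M(x)=\det T_{\Lambda\Lambda}\cdot\frac{q(x)}{x(T_{11}-x)},$$
we obtain (5). Positive definiteness gives $\gamma_{kk}<T_{11}$, so generically $q(0)<0$ and $q(T_{11})<0$. The monic cubic (5) is then positive at $0$ and negative at $T_{11}$. It has three real roots, and only the middle one lies in $(0,T_{11})$.

Every star has a single edge as an induced subgraph. For a single edge take $T_{11}=1$, $\rho=T_{22}$, $a=(T_c)_{12}^2$ and $b=(T_d)_{12}^2$. Then (6), with $g=\alpha\log x+\beta\log(1-x)$ and $h=a/x+b/(1-x)$, reads
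$$\rho=\frac{\alpha bx-\beta a(1-x)}{x(1-x)(\alpha-x)} . \tag{7}$$
For generic $a,b>0$, this function has degree 3, with a simple finite zero and a double zero at infinity. So the group of every star is $S_3$.

In both families the cubic is irreducible, and its root $x$ generates $K(\mathbf T,\hat\Delta)$. Cardano's method gives a formula in radicals. An irreducible cubic over a subfield of $\mathbb R$ with three real roots has no root in a real radical extension (the *casus irreducibilis*; Cox, 2012, §8.6). This proves Case 2. ∎

## C UNSOLVABLE KNOWLEDGE GRAPHS

**Lemma C.1.** *For all $n_c,n_d$, the group $A_5$ is a section of $\mathrm{Gal}(H_i)$ for each of*
$$H_1=\{11,22,33,13\},\quad H_2=\{11,22,13\},\quad H_3=\{11,22,13,23\},\quad H_4=\{11,23\},$$
$$H_5=\{11,13,23\},\quad H_6=\{11,12,22,13,24\},\quad H_7=\{13,14,23,24\}.$$

*Proof.* For the first six graphs we specify the constraints of (3), with one parameter $\rho$. In each family the constraints are feasible for large $\rho$, and raising $\rho$ adds to one diagonal entry of $T_c$ or $T_d$. All other constants are fixed. We find a rational function $x$ of the MLE that satisfies Lemma A.4 with $\ell=5$ or $7$. Lemma A.2(b) then gives the claim.

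**Graph $H_1$.** Let the $\{1,3\}$ blocks of $U_c$ and $U_d$ be $I$ and $\operatorname{diag}(d_1,d_2)$. Let their covariances with variable 2 be $w$ and $b-w$, where $w\in\mathbb R^2$ is free and $b_i,d_i>0$ are generic. Put $(U_c)_{22}=\rho$ and $(U_d)_{22}=\sum_ib_i^2/d_i$. Then $\Phi=\alpha\log s_c+\beta\log s_d$, with
$$s_c=\rho-|w|^2,\qquad s_d=\sum_i\frac{b_i^2-(b_i-w_i)^2}{d_i}.$$
With $x=\beta s_c/(\alpha s_d)$, stationarity gives $w_i=b_ix/(d_i+x)$. Hence
$$\rho=|w|^2+\frac\alpha\beta xs_d=\frac{x^2}{\beta}\sum_{i=1}^2\frac{b_i^2\,(1+\alpha+\alpha x/d_i)}{(d_i+x)^2}.$$
This has two double poles and a simple pole at infinity, so its degree is 5. It has a double zero at $0$. Its other zeros are the roots of a generic combination of two coprime cubics, so they are simple. The fiber over $0$ has type $(2,1,1,1)$.

**Common setup for $H_2$ and $H_3$.** Take $(U_k)_{11}=1$, $(U_c)_{12}=x$, $(U_d)_{12}=1-x$, $(U_c)_{22}=a$ and $(U_d)_{22}=b$, with generic $a,b>1$. Put
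$$q_c=a-x^2,\qquad q_d=b-(1-x)^2,\qquad g=\alpha\log q_c+\beta\log q_d .$$
Then $g'=N/(q_cq_d)$, where $N=\alpha q_c'q_d+\beta q_cq_d'$. As in Appendix B, the cubic $N$ has three simple roots, none shared with $q_cq_d$.

**Graph $H_2$.** Factor $q_c+q_d=2(x-z')(z-x)$. Take $(U_c)_{13}=1$, $(U_d)_{13}=0$, $T_{23}=z'$ and $T_{33}=\rho+1$. The residual covariances $m_k$ of variables 2 and 3 given variable 1 are free, subject to $m_c+m_d=z'-x$. Pooling at vertex 3 gives (6) with
$$h=\min\sum_k\frac{m_k^2}{q_k}=\frac{(z'-x)^2}{q_c+q_d}=\frac{x-z'}{2(z-x)} .$$
Therefore
$$R=h+\frac{(z-z')\,q_cq_d}{2(z-x)^2N}.$$
Generically $q_c(z)=-q_d(z)\ne0$ and $N(z)=-2q_d(z)(\alpha z+\beta(1-z))\neq0$. So $R$ has a double pole at $z$, has three simple poles, and is finite at infinity. The type is $(2,1,1,1)$.

**Graph $H_3$.** Take $(U_c)_{23}=1$, $(U_c)_{13}=(U_d)_{13}=(U_d)_{23}=0$ and $T_{33}=\rho$. Then $h=1/q_c$, and
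$$R=\frac{\beta\,(q_cq_d'-q_c'q_d)}{q_cN}=\frac{2\beta\,[a(1-x)+bx-x(1-x)]}{q_cN}.$$
The numerator is nonzero at the roots of $q_c$. A common zero with $N$ would give $q_c'q_d=q_cq_d'=0$, hence $q_c'=q_d'=0$, which is impossible. So $R$ has degree 5, two simple zeros, and a triple zero at infinity. The type is $(3,1,1)$.

**Graph $H_4$.** After a rotation of variables 2 and 3, the space $\mathcal D$ is spanned by $y_1^2$ and $y_2^2-y_3^2$. Take variable 3 uncorrelated with the others, which the solution inherits by sign symmetry. For generic $a>0$, the unknowns are $x$ and $t$ in
$$U_c=\begin{pmatrix}\alpha&x\\x&t\end{pmatrix}\oplus(t+a),\qquad U_d=\begin{pmatrix}\beta&1-x\\1-x&2-t\end{pmatrix}\oplus(\rho-t-a).$$
The residual variances of variable 2 are $s_c=t-x^2/\alpha$ and $s_d=2-t-(1-x)^2/\beta$. Their sum is $q=1-(x-\alpha)^2/(\alpha\beta)$.

Stationarity in $x$ gives $s_c=xq$ and $s_d=(1-x)q$. Thus $\tau:=t+a=xq+x^2/\alpha+a$ is a cubic in $x$. Stationarity in $t$ gives
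$$\frac{\alpha-x}{x(1-x)q}+\frac\alpha\tau=\frac\beta{\rho-\tau}.$$
Equivalently,
$$\rho=R(x)=\tau+\frac{\beta\,x(1-x)\,q\,\tau}{E},\qquad E=(\alpha-x)\tau+\alpha x(1-x)q .$$
The quartic $E$ has the form $E_0+a(\alpha-x)$, with $E_0(\alpha)=\alpha^2\beta\neq0$. For generic $a$ its roots are therefore simple and avoid the roots of $x(1-x)q$. They then avoid the roots of $\tau$ as well. At infinity, $R\sim(1+\beta/(1+\alpha))\,\tau$. So $R$ has degree 7, with poles of type $(3,1,1,1,1)$.

**Graph $H_5$.** For generic $a,b>0$, take
$$(U_k)_{11}=(U_k)_{23}=1,\quad (U_c)_{12}=v=-(U_d)_{12},\quad (U_c)_{13}=a,\quad (U_d)_{13}=-b,$$
with $T_{22}=\rho$ and $T_{33}=1+a^2+b^2$. Write the residual variances of variable 2 given variable 1 as $x(\rho-2v^2)$ and $(1-x)(\rho-2v^2)$. Pooling at vertex 3 gives
$$\Phi=\alpha\log x+\beta\log(1-x)+\log\Big(\rho-2v^2-\frac{(1-av)^2}{x}-\frac{(1-bv)^2}{1-x}\Big).$$
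Optimizing the quadratic in $v$ leaves $h=\kappa/P$, where $\kappa=2+(a-b)^2$ and $P=2x(1-x)+a^2(1-x)+b^2x$. By (6),
$$R=\kappa\,\frac{(\alpha-x)P-x(1-x)P'}{(\alpha-x)P^2}.$$
The roots of $P$ are simple and lie outside $[0,1]$, and generically $P'(\alpha)\ne0$. So $R$ has degree 5. Its numerator has degree 3, giving a double zero at infinity.

The numerator depends linearly on $P$, and no $x\in\mathbb C$ is a root of it for all quadratics $P$. The multiples of our $P$ fill an open set of quadratics. By Bertini's theorem, the three finite zeros are generically simple. The type is $(2,1,1,1)$.

**Graph $H_6$.** Let both $\{1,2\}$ blocks equal $2A$, and let the cross blocks of $U_c$ and $U_d$ be $V$ and $-V$. Let $B$ be the $\{3,4\}$ block of $T$. Pooling gives $\Phi=\log\det(B-V^\top A^{-1}V)$. For generic $a,b\in(0,1)$, we thus maximize the determinant of
$$\begin{pmatrix}A&V\\V^\top&B\end{pmatrix}=\begin{pmatrix}1&a&b&v\\a&1&x&1\\b&x&1&0\\v&1&0&\rho\end{pmatrix}$$
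over $v$ and $x$. Optimizing $v$ gives (6) with $g=\log(1-a^2-b^2+2abx-x^2)$ and $h=1/(1-x^2)$. Hence
$$R=\frac{(ax-b)(bx-a)}{(1-x^2)^2(ab-x)},$$
which has degree 5 and zeros of type $(3,1,1)$.

**Graph $H_7$.** Let $a_c=(u_1,0)^\top$ and $a_d=(u_2,u_3)^\top$, with $u$ small and $u_1,u_2>0$. Take
$$T_k=\begin{pmatrix}\alpha_kI&a_ka_k^\top\\a_ka_k^\top&\alpha_kI\end{pmatrix}.$$
The problem is invariant under swapping the two sides. So all four diagonal blocks of $\hat\Omega_c$ and $\hat\Omega_d$ equal one matrix $P$. Define $r_k\in(0,1)$ by
$$a_k^\top Pa_k=\frac{\alpha_kr_k}{1-r_k^2}. \tag{8}$$
Give $\Omega_k$ the diagonal blocks $P$ and the off-diagonal block $-r_kPa_ka_k^\top P/(a_k^\top Pa_k)$. Then $\Omega_k\succ0$, and direct inversion shows that $U_k$ has off-diagonal block $a_ka_k^\top$ and diagonal blocks $\alpha_kP^{-1}+r_ka_ka_k^\top$. The off-diagonal likelihood equations hold, so by strict concavity $\Omega_k=\hat\Omega_k$. Thus $r=(r_c,r_d)$ is rational in $u$ and the MLE.

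The diagonal equations give $P^{-1}=I-\sum_kr_ka_ka_k^\top$, whose determinant is
$$\eta(r_c,r_d)=1-u_1^2r_c-(u_2^2+u_3^2)r_d+u_1^2u_3^2\,r_cr_d .$$
Since $\partial_k\eta/\eta=-a_k^\top Pa_k$ and $\eta$ is affine in each variable, (8) becomes
$$\eta(\varphi_c(r_c),r_d)=0,\qquad\eta(r_c,\varphi_d(r_d))=0,\qquad\varphi_k(r)=\frac{1-(1-\alpha_k)r^2}{\alpha_kr}. \tag{9}$$

These are curves of bidegrees $(2,1)$ and $(1,2)$ in $\mathbb P^1\times\mathbb P^1$, with intersection number 5. For fixed $r$, they ask the form $\eta$ of bidegree $(1,1)$ to vanish at two points. The points coincide for only finitely many $r$, and a generic $\eta$ vanishes at none of those. For all other $r$ the two linear conditions on $\eta$ are independent. The pairs $(r,\eta)$ solving (9) then form a vector bundle over an irreducible surface.

By generic smoothness, a generic $\eta$ has five distinct solutions. By irreducibility, they are conjugate over the coefficient field $\mathbb C(u_1^2,u_2^2,u_3^2)$. Since $\mathbb C(u)$ has degree 8 over that field, $r$ still has degree 5 over $\mathbb C(u)$.

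Now set $u_3=0$. Variables 2 and 4 decouple, leaving the single edge $13$. Its unknown $x=(U_c)_{11}$ is a polynomial in $r$ and $u$, and satisfies (7) with $\rho=1$, $a=u_1^4$ and $b=u_2^4$. This cubic is linear in $(a,b)$ with coprime coefficients. It is therefore irreducible over $\mathbb C(a,b)$, and stays so over the degree-16 extension $\mathbb C(u_1,u_2)$.

By Lemma A.2(b), 3 divides the order of $\mathrm{Gal}(r)$. A subgroup of $S_5$ whose order is divisible by 15 contains $A_5$. Finally, $\mathrm{Gal}(r)$ is a section of $\mathrm{Gal}(H_7)$. ∎

## D PROOF OF THEOREM 2.1, CASE 3

By Lemma A.3, the conclusion of Lemma C.1 extends to five more graphs.

| Graph | Shift | Induced on $\{1,2,3\}$ after the shift |
|---|---|---|
| $H_8=\{11,22,33\}$ | $3\to1$ | $H_2$ |
| $H_9=\{12,13,23\}$ | $2\to1$ | $H_5$ |
| $H_{10}=\{14,23\}$ | $4\to1$ | $H_4$ |
| $H_{11}=\{14,13,23\}$ | $4\to1$ | $H_5$ |
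| $H_{12}=\{11,22,33,44,13,14,23,24\}$ | $3\to4$ | $H_3$ |

For example, the first substitution gives the span of $y_1^2$, $y_2^2$ and $2y_1y_3+ty_3^2$, which tends to the space of $H_2$.

**Lemma D.1.** *A nonempty graph with no hub, no silent vertex and no induced $H_1,\dots,H_{12}$ is two loops or a loopless star.*

*Proof.* Let $A$ be the set of looped vertices and $B$ the set of loopless ones. We define a set $C$ in three cases.

*(i) Two vertices of $A$ are nonadjacent.* Let $C$ be this pair. Every other looped vertex is adjacent to both, by $H_8$ and $H_1$. Every loopless vertex is adjacent to neither, by $H_2$ and $H_3$. Then $A$ has no other nonadjacent pair, by $H_{12}$, and $B$ has no edge, by $H_4$.

*(ii) $A$ is a clique and $B$ contains an edge.* Let $C$ be the set of endpoints of edges inside $B$. By $H_4$ and $H_5$, each looped vertex is adjacent to all of $C$. By $H_9$, the set $B$ has no triangle. Two disjoint edges in $B$ would therefore induce $H_{10}$, $H_{11}$ or $H_7$. So the edges in $B$ meet pairwise, and $C$ induces a star.

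*(iii) Otherwise,* let $C=\emptyset$.

In each case $A\setminus C$ is a clique joined to all of $C$, and the vertices of $B\setminus C$ have neighbors only in $A\setminus C$. By $H_6$, their neighborhoods are nested.

Suppose $B\setminus C$ is nonempty. The smallest of these neighborhoods is nonempty, because no vertex is silent, and any member of it is a hub. So $B\setminus C$ is empty. Any vertex of $A\setminus C$ would now be a hub. Hence $C$ is the whole graph. ∎

In Case 3, Lemma D.1 shows that the core, and hence $G$, has an induced $H_i$. By Lemma A.3, $A_5$ is a section of $\mathrm{Gal}(G)$. This group is not solvable, so Section A.1 excludes every formula in radicals. ∎

## E PROOF OF THEOREM 2.2

**Reduction to equal weights.** Consider the homogeneous polynomial $F=(\det\Omega_c)^{n_c}(\det\Omega_d)^{n_d}$ on the complex space of pairs whose difference lies in $\mathcal D_{\mathbb C}$. The likelihood equations set $\nabla\log F$ equal to a generic linear functional. Since $\nabla\log F$ is homogeneous of degree $-1$, the ML degree equals the degree of the projective gradient map of $F$.

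The degree of the gradient map of a homogeneous polynomial depends only on its reduced polynomial (Dimca and Papadima, 2003, Corollary 2). We may therefore take $\alpha=\beta$.

**Conjugate data.** Count the solutions of (2) at the complex data
$$T_c=Z,\qquad T_d=-\bar Z,\qquad Z=X+iY,\quad X,Y\text{ real symmetric},\quad Y\succ0 .$$
These data form an open subset of a real form of the complex data space, so they are Zariski dense. We can thus choose $Z$ such that the number of solutions is the ML degree and, by generic smoothness, all solutions are nondegenerate. The equations become
$$(Z+\Gamma)^{-1}+(\bar Z+\Gamma)^{-1}\in\mathcal D_{\mathbb C},\qquad\Gamma\in\mathcal D_{\mathbb C}^\perp .$$
They are invariant under $\Gamma\mapsto\bar\Gamma$, so the nonreal solutions come in pairs.

**Real solutions.** These are the critical points, on the real space $\mathcal D^\perp$, of
$$f(\Gamma)=\log|\det(Z+\Gamma)|^2=2\log\det Y+\sum_{j=1}^p\log(1+\lambda_j^2),$$
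where the $\lambda_j$ are the eigenvalues of $Y^{-1/2}(X+\Gamma)Y^{-1/2}$. The function $f$ is smooth, tends to infinity with $\|\Gamma\|$, and has finitely many critical points, all nondegenerate. Morse theory gives
$$\sum_{\nabla f(\Gamma)=0}(-1)^{\operatorname{index}(\Gamma)}=\chi(\mathcal D^\perp)=1 .$$
So the number of real solutions is odd, and hence so is the ML degree.

By Section A.1, a formula in square roots forces the ML degree to be a power of two. It must then equal one, and $\mathcal B_{\mathcal D}$ is rational. ∎
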